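# Probabilistic System Z as a Bayesian Logic: An Exact Threshold for Dirichlet Priors and a Gap Theorem for Schur-Concave Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

Lukasiewicz placed probabilistic versions of System $Z$ and of lexicographic entailment between entailment under coherence and model-theoretic entailment. We ask whether a Bayesian would arrive at these logics. We widen every interval of a finite g-coherent knowledge base by $\varepsilon$, condition a prior over probability functions on the result, and keep the conclusions that become nearly sure as $\varepsilon\to0$. The uniform prior gives exactly probabilistic $z$-entailment, and no single prior gives lexicographic entailment on all knowledge bases. We then determine which Dirichlet priors give $z$-entailment on all knowledge bases. For the symmetric prior on $N\ge3$ worlds, the condition is $\alpha>(N-3)/(N-2)$. This threshold is absent for classical defaults. Finally, we prove a gap theorem for knowledge bases whose antecedents do not cover all worlds: if a Schur-concave prior draws only model-theoretic consequences, then it draws only $z$-consequences. If it is also log-concave and satisfies a convergence condition, then it draws all of them.

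## 1 Introduction

There are two standard ways of reasoning from interval bounds on conditional probabilities. Model-theoretic entailment considers all probability functions that meet the bounds. It becomes trivial when the conditioning event is forced to have probability zero. Entailment under coherence avoids this, but it is weak: it generalizes System $P$ [7], and so it does not pass properties from a class to its subclasses.

Lukasiewicz [11, 12] introduced two logics between these, which generalize Pearl's System $Z$ [14] and Lehmann's lexicographic entailment [10]. Both are defined by ranking probability functions, and he remarks that they are therefore of a second-order nature. The rankings are obtained by analogy with default reasoning. This suggests the question of whether an actual second-order *probability* produces either logic, and whether one can produce anything stronger than $z$-entailment while staying below model-theoretic entailment.

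The closest earlier work is by Bamber [3, 4], on assertions that a conditional probability is close to one. Where Adams [1] requires a conclusion to hold in all approximate models, Bamber requires this of nearly all of them, under the uniform distribution. He shows that the result is essentially System $Z$, or System $Z^+$ if the assertions have different strengths. We take from him this criterion of *near surety*, and the idea of comparing a typical point of a polytope with its extreme values. He also asks how the logic depends on the prior. He notes that it is unchanged for densities bounded away from zero and infinity, and for the Dirichlet priors that arise from enlarging the language [3, Section 5.4].

Bamber, Goodman, and Nguyen develop this approach for conclusions that hold on average [5] and for unknown strengths [6]. Grove and Halpern [9] use second-order conditioning for updating on a conditional probability. Walley, Pelessoni, and Vicig [16] and Miranda and Zaffalon [13] obtain coherent inference as a limit over *all* approximate models. Maximum entropy [8] and random worlds [2] are well-known ways of obtaining inheritance to exceptional subclasses.

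We consider arbitrary intervals, all widened by the same amount. Our results are the following.

- Near surety under the uniform prior is exactly probabilistic $z$-entailment, including its numerical intervals (Theorem 3.4). This extends the equal-strength case of Bamber's theorem. No single prior gives lexicographic entailment on all knowledge bases (Proposition 3.5).

- A Dirichlet prior with parameters $\alpha_w$ on $N$ worlds gives $z$-entailment on all knowledge bases iff $\sum_{w\in S}(1-\alpha_w)<1$ for every set $S$ of at most $N-2$ worlds (Theorem 4.2). For classical defaults, every Dirichlet prior gives $z$-entailment (Proposition 4.4).

- Suppose that some world satisfies no antecedent of the knowledge base. Then a Schur-concave prior that stays within model-theoretic entailment stays within $z$-entailment (Theorem 4.8). If the prior is also log-concave and satisfies a convergence condition, then it gives exactly $z$-entailment (Theorem 4.9).

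- Under the same assumption, we quantify the price of going beyond $z$-entailment (Theorem 4.7). In the running example of [11], every Schur-concave prior that concludes that penguins have legs also concludes that at least one fifth of all things are birds. The constant is optimal (Example 4.10).

Section 2 fixes the notation. Section 3 defines entailment under a prior and treats the uniform prior. Section 4 studies other priors, and Section 5 concludes.

## 2 Preliminaries

We recall the framework of [11] in vector notation.

### 2.1 Probabilistic Knowledge Bases

A *knowledge base* $KB=(L,P)$ over finitely many basic events has a finite set $L$ of propositional constraints and a finite set $P$ of conditional constraints. Let $W$ be the set of worlds that satisfy $L$, and assume $N=|W|\ge2$. We identify events with subsets of $W$. Let $\Delta$ be the simplex of probability functions $x=(x_w)_{w\in W}$, and let $e_w$ be the point mass at $w$.

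A *conditional constraint* has the form $C=(\psi|\phi)[l,u]$. We write $\phi_C$ for its *antecedent* $\phi$. To exclude trivial cases, we assume $\phi\ne\emptyset$ and $0\le l\le u\le1$. The *defect* of a nonnegative vector $x$ is

$$d_C(x)=\max\{0,\ l\,x(\phi)-x(\psi\wedge\phi),\ x(\psi\wedge\phi)-u\,x(\phi)\}.$$

If $x(\phi)>0$, then $d_C(x)/x(\phi)$ is the distance from $x(\psi|\phi)$ to $[l,u]$. The function $d_C$ is positively homogeneous and subadditive, and $d_C(x)\le x(\phi)$.

We say that $x$ *satisfies* $C$ iff $d_C(x)=0$. A *model* of a set $Q$ of constraints is an $x\in\Delta$ that satisfies all of them. The set $Q$ *tolerates* $C\in Q$ iff it has a model with $x(\phi_C)>0$.

A knowledge base is *g-coherent* iff every nonempty $Q\subseteq P$ tolerates one of its members. This is equivalent to the definition by admissible rankings in [11]: a member of $Q$ of least rank is tolerated, and conversely the $z$-partition below defines an admissible ranking. **Throughout, $KB$ is g-coherent.**

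### 2.2 Notions of Entailment

Let $C=(\psi|\phi)[l,u]$. It is a *logical consequence* of $KB$ iff all models of $P$ satisfy it. It is a *g-coherent consequence* iff adding $(\psi|\phi)[s,s]$ to $P$ destroys g-coherence for every $s\in[0,1]\setminus[l,u]$.

The *$z$-partition* $(P_0,\dots,P_k)$ of $P$ is obtained by repeatedly removing all constraints that are tolerated by the current set. Put $P_{\ge j}=\bigcup_{i\ge j}P_i$. The ranks of a probability function and of a nonempty event are

$$\kappa(x)=\min\{j\ge0: x\text{ is a model of }P_{\ge j}\},\qquad r(\phi)=\min\{\kappa(x):x(\phi)>0\}.$$

Thus $r(\phi)=\min_{w\in\phi}r(w)$ and $r(\top)=0$. A constraint $C\in P_i$ is tolerated by $P_{\ge i}$ and by no earlier $P_{\ge j}$. Hence

$$r(\phi_C)=i\quad\text{for all }C\in P_i.\tag{1}$$

Call $x$ *$z$-minimal for $\phi$* iff $x(\phi)>0$ and $\kappa(x)=r(\phi)$. Then $C$ is a *$z$-consequence* iff every such $x$ satisfies $C$ [11, Lemma 3.6]. For *lex-consequence*, one instead takes those $x$ with $x(\phi)>0$ that lexicographically maximize the numbers of satisfied constraints in $P_k,\dots,P_0$.

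The sets of g-coherent, $z$-, *lex*-, and logical consequences increase in this order [11, Theorem 4.7]. When $r(\phi)=0$, $z$-consequence and logical consequence coincide by definition.

**Example 2.1** The penguin knowledge base of [11] has $L=\{\mathsf{bird}\Leftarrow\mathsf{penguin}\}$ and

$$P=\{(\mathsf{legs}|\mathsf{bird})[1,1],\ (\mathsf{fly}|\mathsf{bird})[1,1],\ (\mathsf{fly}|\mathsf{penguin})[0,0.05]\}.$$

The constraint $(\mathsf{legs}|\mathsf{penguin})[1,1]$ is a *lex*-consequence but not a $z$-consequence. □

## 3 Bayesian Probabilistic Logics

We first describe the approximate models of $KB$, and then condition a prior on them. The letters $c$ and $K$ denote positive constants that do not depend on $\varepsilon$. They may change from one occurrence to the next.

### 3.1 Approximate Models

For $0<\varepsilon\le1$, widening every interval in $P$ by $\varepsilon$ on both sides gives the polytope

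$$M_\varepsilon=\{x\in\Delta: d_C(x)\le\varepsilon\,x(\phi_C)\text{ for all }C\in P\}.$$

The next two lemmas identify ranks with orders of magnitude in $M_\varepsilon$. The first gives the upper bounds.

**Lemma 3.1** *There is a $K$ such that, for all $\varepsilon$, all $x\in M_\varepsilon$, and all $\phi\neq\emptyset$:*

*(a) $x(\phi)\le K\varepsilon^{r(\phi)}$.*

*(b) $d_C(x)\le K\varepsilon^{r(\phi)+1}$ for every $z$-consequence $C$ with antecedent $\phi$.*

**Proof.** Cut $\Delta$ along the zero sets of the linear forms that occur in the functions $d_D$, $D\in P$. This gives finitely many polytopes, independent of $\varepsilon$, on each of which every $d_D$ is linear. Choose $\nu>0$ below all nonzero values of these functions at the vertices.

Write $x=\sum_qt_q\,q$ as a convex combination of the vertices of one polytope, and put $m_j=\sum_{\kappa(q)\ge j}t_q$. A vertex with $\kappa(q)\ge j+1$ violates some member of $P_{\ge j}$. By (1), we have $x(\phi_D)\le m_j$ for all $D\in P_{\ge j}$. Therefore

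$$\nu\,m_{j+1}\le\sum_{D\in P_{\ge j}}d_D(x)\le\varepsilon\sum_{D\in P_{\ge j}}x(\phi_D)\le\varepsilon|P|\,m_j .$$

Since $m_0=1$ and $m_{k+2}=0$, we get $m_j\le K\varepsilon^j$ for all $j$.

Now let $j=r(\phi)$. Vertices of rank below $j$ vanish on $\phi$, so $x(\phi)\le m_j$. Vertices of rank at most $j$ satisfy $C$, so $d_C(x)\le m_{j+1}$. □

The second lemma shows that the order in (a) is attained.

**Lemma 3.2** *The polytope $M_\varepsilon$ has positive volume in $\Delta$. If $q$ is $z$-minimal for $\phi$, then there is a $c>0$ such that every $M_\varepsilon$ contains a point $y$ with*

$$y(\cdot|\phi)=q(\cdot|\phi)\quad\text{and}\quad y(\phi)\ge c\,\varepsilon^{r(\phi)}.$$

**Proof.** By averaging models, choose $p_i\in\Delta$ with $\kappa(p_i)\le i$ and $p_i(\phi_C)>0$ for all $C\in P_i$. Choose $0<b\le1/2$ such that all these numbers $p_i(\phi_C)$ are at least $2b$. For $j\le k+1$ and any $q\in\Delta$ with $\kappa(q)\le j$, put

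$$\tilde y=\sum_{i<j}(b\varepsilon)^ip_i+(b\varepsilon)^jq .$$

Let $C\in P_i$. If $i\ge j$, then every summand satisfies $C$. If $i<j$, then $p_0,\dots,p_i$ satisfy $C$, and so

$$d_C(\tilde y)\le2(b\varepsilon)^{i+1}\le\varepsilon(b\varepsilon)^ip_i(\phi_C)\le\varepsilon\,\tilde y(\phi_C).$$

Hence $y=\tilde y/\tilde y(\top)$ lies in $M_\varepsilon$. Note that $\tilde y(\top)\le2$.

For $j=k+1$, the point $q$ is arbitrary, so $M_\varepsilon$ contains a homothetic copy of $\Delta$. For $j=r(\phi)$, we have $p_i(\phi)=0$ for all $i<j$, which gives the second claim. □

### 3.2 Entailment under a Prior

A *prior* is a family $f=(f_\varepsilon)$ of nonnegative integrable functions on $\Delta$ with $\int_{M_\varepsilon}f_\varepsilon>0$. The basic case is a single density. Dependence on $\varepsilon$ is allowed in order to cover maximum entropy. The *posterior* $\mu_\varepsilon$ is the probability measure on $M_\varepsilon$ with density proportional to $f_\varepsilon$.

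We call $C=(\psi|\phi)[l,u]$ an *$f$-consequence* of $KB$ iff

$$\lim_{\varepsilon\to0}\ \mu_\varepsilon\{x:d_C(x)>\delta\,x(\phi)\}=0\quad\text{for every }\delta>0.$$

That is, $x(\psi|\phi)\in[l-\delta,u+\delta]$ with posterior probability tending to one. One may also restrict $\varepsilon$ to a fixed sequence tending to zero, without any change in the proofs.

Every prior gives a logic at least as strong as g-coherent entailment. This is in essence known [13, 16], and we include the short argument.

**Proposition 3.3** *Every g-coherent consequence is an $f$-consequence.*

**Proof.** Suppose that $(\psi|\phi)[l,u]$ is not an $f$-consequence. Then there are $\varepsilon_n\to0$ and strictly positive $x^n\in M_{\varepsilon_n}$ with $x^n(\psi|\phi)\to s\notin[l,u]$. Let $Q$ be a nonempty subset of $P\cup\{(\psi|\phi)[s,s]\}$, and let $U$ be the union of its antecedents. Any limit point of $x^n(\cdot|U)$ is a model of $Q$ that gives $U$ probability one. So $Q$ tolerates one of its members, and the enlarged knowledge base is g-coherent. □

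### 3.3 System Z

Let $\lambda_\varepsilon$ be the uniform distribution on $M_\varepsilon$. The following theorem says that a tight $z$-interval is exactly the range of values that keep a nonvanishing posterior probability.

**Theorem 3.4** *Let $C=(\psi|\phi)[l,u]$ and $\delta>0$.*

*(a) If $C$ is a $z$-consequence, then $\lambda_\varepsilon\{d_C(x)>\delta x(\phi)\}\le K\varepsilon/\delta$.*

*(b) If $q$ is $z$-minimal for $\phi$, then $\inf_\varepsilon\lambda_\varepsilon\{|x(\psi|\phi)-q(\psi|\phi)|<\delta\}>0$.*

*Hence entailment under the uniform prior coincides with $z$-entailment.*

**Proof.** Let $j=r(\phi)$, let $q$ be $z$-minimal for $\phi$, and take $y$ from Lemma 3.2.

(a) For $0<\theta<1$, the set $\theta y+(1-\theta)M_\varepsilon$ lies in $M_\varepsilon$ and has measure $(1-\theta)^{N-1}\ge1-N\theta$. On this set, $x(\phi)\ge\theta c\varepsilon^j$. Thus

$$\lambda_\varepsilon\{x(\phi)<t\,\varepsilon^{r(\phi)}\}\le Kt\quad\text{for all }t>0.\tag{2}$$

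By Lemma 3.1(b), $d_C(x)>\delta x(\phi)$ implies $x(\phi)<K\varepsilon^{j+1}/\delta$. Now apply (2).

(b) Let $x=(1-\theta)y+\theta x'$ with $x'\in M_\varepsilon$. By Lemma 3.1(a),

$$|x(\psi|\phi)-q(\psi|\phi)|\le\frac{\theta x'(\phi)}{x(\phi)}\le\frac{\theta K}{(1-\theta)c}.$$

This is below $\delta$ for some $\theta>0$ that does not depend on $\varepsilon$. These points $x$ form a set of measure $\theta^{N-1}$.

Finally, if $C$ is not a $z$-consequence, then some $z$-minimal $q$ has $q(\psi|\phi)\notin[l,u]$. By (b), $C$ is not entailed under the uniform prior. □

### 3.4 Lexicographic Entailment

Lexicographic entailment has no such semantics, because it is not determined by the sets $M_\varepsilon$.

**Proposition 3.5** *There are two knowledge bases with the same sets $M_\varepsilon$ such that no prior yields all lex-consequences of both.*

**Proof.** Let $L=\emptyset$. To $(\mathsf{red}\wedge\mathsf{big}|\top)[1,1]$, add either $(\mathsf{red}|\top)[1,1]$ or $(\mathsf{big}|\top)[1,1]$. In both cases, $M_\varepsilon=\{x:x(\mathsf{red}\wedge\mathsf{big})\ge1-\varepsilon\}$. Let $\phi$ say that exactly one of $\mathsf{red}$ and $\mathsf{big}$ holds. The first knowledge base *lex*-entails $(\mathsf{red}|\phi)[1,1]$, and the second *lex*-entails $(\mathsf{red}|\phi)[0,0]$. The same posteriors cannot yield both. □

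## 4 Dependence on the Prior

We first classify the Dirichlet priors. We then turn to priors that favor even distributions.

### 4.1 Dirichlet Priors

The *Dirichlet prior* with parameters $\alpha_w>0$ has density proportional to $\prod_wx_w^{\alpha_w-1}$. Put

$$\xi_w=x_w/\varepsilon^{r(w)},\qquad h_\alpha=\prod_w\xi_w^{\alpha_w-1}.$$

The posterior is proportional to $h_\alpha\,d\lambda_\varepsilon$. By Lemma 3.1 and (2),

$$x_w\le\xi_w\le K\ \text{ on }M_\varepsilon,\qquad\lambda_\varepsilon\{\xi_w<t\}\le Kt.\tag{3}$$

The comparison with the uniform prior reduces to a moment bound.

**Lemma 4.1** *If $\int h_\alpha^p\,d\lambda_\varepsilon$ stays bounded as $\varepsilon\to0$ for some $p>1$, then the Dirichlet prior gives $z$-entailment on $KB$.*

**Proof.** By (3), for every $t>0$ there is a $c_t>0$ such that $h_\alpha\ge c_t$ outside a set of $\lambda_\varepsilon$-measure at most $Kt$. Hence $\int h_\alpha\,d\lambda_\varepsilon$ stays between two positive constants. For measurable $A$, Hölder's inequality and this lower bound give, respectively,

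$$\mu_\varepsilon(A)\le K\lambda_\varepsilon(A)^{1-1/p},\qquad\lambda_\varepsilon(A)\le Kt+K\mu_\varepsilon(A)/c_t .$$

So $\mu_\varepsilon(A)\to0$ iff $\lambda_\varepsilon(A)\to0$, and Theorem 3.4 applies. □

We can now state the classification.

**Theorem 4.2** *Fix $L$, and let $f$ be a Dirichlet prior on its $N$ worlds. The following are equivalent:*

*(a) For every g-coherent $(L,P)$, the $f$-consequences are exactly the $z$-consequences.*

*(b) For every g-coherent $(L,P)$, every $f$-consequence is a logical consequence.*

*(c) $\sum_{w\in S}(1-\alpha_w)<1$ for all $S\subseteq W$ with $|S|\le N-2$.*

*If $N\ge3$ and all $\alpha_w$ equal $\alpha$, then (c) reads $\alpha>(N-3)/(N-2)$.*

**Proof.** Every $z$-consequence is a logical consequence, so (a) implies (b).

**(b) implies (c).** Suppose that $m=|S|\le N-2$ and $\beta=\sum_{w\in S}(1-\alpha_w)\ge1$. Choose a world $a\notin S$, and let $R=W\setminus(S\cup\{a\})$, which is nonempty. Put

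$$P=\{(a\vee w\,|\,\top)[1/N,1/N]: w\in S\}.$$

One model of $P$ gives mass $1/N$ to each world of $S$ and the remaining mass to $R$. So $(L,P)$ is g-coherent, and $(w|\top)[0,0]$ is not a logical consequence for $w\in S$. We show that it is an $f$-consequence.

The prior density of $(x_a,(x_w)_{w\in S})$ is proportional to

$$x_a^{\alpha_a-1}\ \prod_{w\in S}x_w^{\alpha_w-1}\ \Big(1-x_a-\sum_{w\in S}x_w\Big)^{\sum_{w\in R}\alpha_w-1}.$$

With $t=1/N-x_a$, the set $M_\varepsilon$ is defined by $|x_w-t|\le\varepsilon$ for all $w\in S$. For small $\varepsilon$, these inequalities imply

$$x_a+\sum_{w\in S}x_w\le m(1/N+\varepsilon)\le1-1/N.$$

So the last factor of the density lies between two positive constants. For $2\varepsilon\le t<1/N$, each $x_w$ ranges over an interval of length $2\varepsilon$ inside $[t/2,3t/2]$. Integrating these coordinates out leaves, up to constant factors,

$$\varepsilon^m\,t^{-\beta}\,(1/N-t)^{\alpha_a-1}.$$

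Hence, for each $\delta>0$, there is a constant $K_\delta$ such that, for small $\varepsilon$,

$$\mu_\varepsilon\{t\ge\delta\}\le K_\delta\Big/\int_{2\varepsilon}^{1/(2N)}t^{-\beta}\,dt .$$

The right side tends to zero because $\beta\ge1$. Since $x_w\le t+\varepsilon$, the claim follows.

**(c) implies (a).** We have $h_\alpha^p=h_{\alpha'}$ with $\alpha'_w=1+p(\alpha_w-1)$. For $p>1$ close to one, $\alpha'$ is again positive and satisfies (c). By Lemma 4.1, it therefore suffices to show that (c) makes $\int h_\alpha\,d\lambda_\varepsilon$ bounded.

Choose $0<\rho\le1/2$ such that all bounds in $P$ lie in $\{0,1\}\cup[\rho,1-\rho]$. Let $\theta=\rho/(2N)$ and $\varepsilon<\rho/2$. Define

$$G=\{x\in M_\varepsilon:\xi_w\ge\theta\text{ for at least two worlds }w\},$$
$$D_a(t)=\{x\in M_\varepsilon:\xi_w<t\text{ for all }w\ne a\}.$$

The set $G$ and the sets $D_a(\theta)$, $a\in W$, cover $M_\varepsilon$.

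*Step 1: the integral over $G$.* Consider the part of $G$ where $\xi_a,\xi_{a'}\ge\theta$, for a fixed pair $a\ne a'$. Let $S$ consist of the other worlds with $\alpha_w<1$. By (3), all factors of $h_\alpha$ outside $S$ are bounded on this part. If $S\neq\emptyset$, then $\beta=\sum_{w\in S}(1-\alpha_w)$ lies in $(0,1)$ by (c), and

$$h_\alpha\le K\big(\min_{w\in S}\xi_w\big)^{-\beta}\le K\sum_{w\in S}\xi_w^{-\beta}.$$

By (3), $\int\xi_w^{-\beta}d\lambda_\varepsilon\le1+K\int_1^\infty s^{-1/\beta}ds<\infty$. Summing over all pairs gives $\int_Gh_\alpha\,d\lambda_\varepsilon\le K$.

*Step 2: the dilation $Tx=e_a+2(x-e_a)$ maps $D_a(\theta)$ into $D_a(2\theta)$.* Let $x\in D_a(\theta)$ and $x'=Tx$. All coordinates except $x_a$ are doubled. We have $x_a\ge1-\rho/2$ and $x'_a\ge1-\rho\ge1/2$. It remains to check that $x'\in M_\varepsilon$.

Let $(\psi|\phi)[l,u]\in P$. If $a\notin\phi$, then the widened constraint is preserved by homogeneity. So let $a\in\phi$. Passing to the equivalent constraint $(\neg\psi|\phi)[1-u,1-l]$ if necessary, we may assume $a\in\psi$. Then $u\ge x_a-\varepsilon>1-\rho$, and so $u=1$. There are two cases for the lower bound.

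- If $l<1$, then $l\le1-\rho\le x'(\psi|\phi)$.
- If $l=1$, then every world in $\phi\wedge\neg\psi$ has rank at least one. Hence $x'(\phi\wedge\neg\psi)\le2N\theta\varepsilon=\rho\varepsilon\le\varepsilon x'(\phi)$.

*Step 3: the integral over $D_a(\theta)$.* Put $g=\prod_{w\ne a}\xi_w^{\alpha_w-1}$ and $I(t)=\int_{D_a(t)}g\,d\lambda_\varepsilon$, which is finite. On $D_a(2\theta)$ we have $1/2\le\xi_a\le K$, so $g$ and $h_\alpha$ agree there up to constant factors.

The map $T$ has Jacobian $2^{N-1}$. Step 2 thus gives $I(2\theta)\ge2^{\sigma}I(\theta)$, where $\sigma=\sum_{w\ne a}\alpha_w>0$. Since $D_a(2\theta)\setminus D_a(\theta)\subseteq G$, Step 1 yields

$$(2^\sigma-1)\,I(\theta)\le I(2\theta)-I(\theta)\le K.$$

This bounds the integral of $h_\alpha$ over $D_a(\theta)$. □

**Example 4.3** The Jeffreys prior has $\alpha=1/2$, and so it fails (c) for all $N\ge4$. On four worlds, the knowledge base of the proof can be written as

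$$P=\{(\mathsf{red}|\top)[1/4,1/4],\ (\mathsf{big}|\top)[1/4,1/4]\}.$$

From this alone, the Jeffreys prior concludes $(\mathsf{red}\Leftrightarrow\mathsf{big}\,|\,\top)[1,1]$. □

The next result shows that the threshold is caused by numerical knowledge.

**Proposition 4.4** *If all intervals in $P$ are $[1,1]$, then every Dirichlet prior gives $z$-entailment on $KB$.*

**Proof.** As before, it suffices to bound $\int h_\alpha\,d\lambda_\varepsilon$ for every positive $\alpha$. Fix a world $a$ of rank zero, and put $b=1/(4N)$ and $s_w=b(b\varepsilon)^{r(w)}$. Let $x_w\in[s_w,2s_w]$ for all $w\ne a$, and give the remaining mass, which is at least $1/2$, to $a$.

Consider $(\psi|\phi)[1,1]\in P_i$. By (1), some world of $\phi$ has rank $i$. Every world of $\phi\wedge\neg\psi$ has rank above $i$, since giving it positive mass violates this constraint. So

$$x(\phi\wedge\neg\psi)\le2Nb(b\varepsilon)^{i+1}\le\varepsilon x(\phi).$$

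Thus $x\in M_\varepsilon$, and $\operatorname{vol}M_\varepsilon\ge c\,\varepsilon^{\sum_wr(w)}$.

On the other hand, $x_w\le K\varepsilon^{r(w)}$ on $M_\varepsilon$. Integrating the Dirichlet marginal of the coordinates of positive rank over this box gives, for small $\varepsilon$,

$$\int_{M_\varepsilon}\prod_wx_w^{\alpha_w-1}\,dx\le K\varepsilon^{\sum_wr(w)\alpha_w}.$$

Dividing by $\varepsilon^{\sum_wr(w)(\alpha_w-1)}\operatorname{vol}M_\varepsilon$ gives the bound. □

### 4.2 Schur-Concave Priors

A prior is *Schur-concave* iff $f_\varepsilon(x')\ge f_\varepsilon(x)$ whenever $x'$ is a convex combination of coordinate permutations of $x$. Informally, making a distribution more even never makes it less plausible. Examples are all symmetric log-concave densities and all nondecreasing functions of the entropy.

Let $B$ be the union of the antecedents in $P$, and call the worlds outside $B$ *free*. **In Sections 4.2 and 4.3, we assume that there are $F\ge1$ free worlds**, and we put $\tau=1/(F+1)$.

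For a free world $v$, the point $e_v$ is a model of $P$. So $r(v)=0$, and no positive lower bound on $B$ is a logical consequence. Moreover, if $x\in M_\varepsilon$ and $x(B)>0$, then $x(\cdot|B)\in M_\varepsilon$.

The main tool is a transfer of mass away from a heavy free world.

**Lemma 4.5** *Let $f$ be Schur-concave, $0<\eta<\tau$, and $y\in M_\varepsilon$. Let $A\subseteq M_\varepsilon$ be measurable. Suppose that every $x\in A$ has $x(B)\le\tau$, and $x_w\le\tau-\eta$ for all $w$ with $y_w>0$. Then, for some free world $v$, the set*

$$A'=\{x+\eta(y-e_v):x\in A,\ x_v\ge\tau\}$$

*lies in $M_\varepsilon$ and satisfies $\mu_\varepsilon(A')\ge\mu_\varepsilon(A)/F$.*

**Proof.** Every $x\in A$ gives the free worlds total mass at least $1-\tau=F\tau$. So there is a free $v$ for which $A_v=\{x\in A:x_v\ge\tau\}$ has measure at least $\mu_\varepsilon(A)/F$.

Let $x\in A_v$ and $x'=x+\eta(y-e_v)$. The vector $x-\eta e_v$ is nonnegative and agrees with $x$ on all antecedents. Subadditivity of the defects then gives $x'\in M_\varepsilon$. Furthermore,

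$$x'=\sum_wy_w\,\big(x+\eta(e_w-e_v)\big).$$

If $y_w>0$, then $x_v-x_w\ge\eta$. So $x+\eta(e_w-e_v)$ lies on the segment from $x$ to the point obtained by exchanging $x_v$ and $x_w$. Hence $f_\varepsilon(x')\ge f_\varepsilon(x)$. As $A'$ is a translate of $A_v$, we obtain $\mu_\varepsilon(A')\ge\mu_\varepsilon(A_v)$. □

So, as long as $B$ may be rare, every world reaches the order of magnitude given by its rank with nonvanishing probability.

**Lemma 4.6** *Let $f$ be Schur-concave and $0<\eta<\tau$. There is a $c>0$ such that, for all worlds $w$ and all $\varepsilon$,*

$$\mu_\varepsilon\{x_w\ge c\,\varepsilon^{r(w)}\}\ \ge\ \frac1{2F}\,\mu_\varepsilon\{x(B)\le\tau-\eta\}.$$

**Proof.** Let $A=\{x\in M_\varepsilon:x(B)\le\tau-\eta\}$. If $w\in B$, take $y$ from Lemma 3.2 for the event $\{w\}$ and condition it on $B$. Lemma 4.5 applies, and on $A'$ the coordinate $w$ is at least $\eta y_w\ge c\varepsilon^{r(w)}$.

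If $w$ is free, then $r(w)=0$. If the part of $A$ with $x_w>\tau-\eta$ carries at least half of the measure of $A$, we are done. Otherwise, apply Lemma 4.5 with $y=e_w$ to the other part. On the resulting set, the coordinate $w$ is at least $\eta$. □

The following theorem gives the price of a conclusion beyond $z$-entailment.

**Theorem 4.7** *Let $KB$ have $F\ge1$ free worlds, and let $f$ be Schur-concave. Suppose that $C=(\psi|\phi)[l,u]$ is an $f$-consequence but not a $z$-consequence.*

*(a) If $\phi\subseteq B$, then $(B|\top)[\gamma,1]$ is an $f$-consequence for some $\gamma>0$ that depends only on $KB$ and $C$.*

*(b) If $l=u=1$, then $(B|\top)[1/(F+1),1]$ is an $f$-consequence.*

**Proof.** Let $j=r(\phi)$, and choose a $q$ that is $z$-minimal for $\phi$ and violates $C$.

(a) Let $2\delta>0$ be the distance from $q(\psi|\phi)$ to $[l,u]$. Take $y$ from Lemma 3.2 and condition it on $B$. Since $\phi\subseteq B$, both properties in that lemma are preserved.

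Let $\eta=\tau/2$ and $0<\gamma\le\tau/2$. Apply Lemma 4.5 to $A=\{x\in M_\varepsilon:x(B)\le\gamma\}$. Every $x\in A$ has $x(\phi)\le\gamma K\varepsilon^j$. This is trivial if $x(B)=0$, and otherwise follows from Lemma 3.1(a) for $x(\cdot|B)$. The corresponding point $x'\in A'$ equals $x+\eta y$ on $\phi$. Hence

$$|x'(\psi|\phi)-q(\psi|\phi)|\le\frac{x(\phi)}{\eta\,y(\phi)}\le\frac{\gamma K}{\eta c}.$$

Choose $\gamma$ so that this is below $\delta$. The choice does not involve $f$. Then $d_C(x')>\delta x'(\phi)$ on $A'$. Since $C$ is an $f$-consequence, $\mu_\varepsilon(A)\le F\mu_\varepsilon(A')\to0$.

(b) Some $w\in\phi\wedge\neg\psi$ has $q_w>0$, and so $r(w)=j$. Fix $0<\eta<\tau$, and take $c$ from Lemma 4.6. By Lemma 3.1(a), $x_w\ge c\varepsilon^j$ implies $x(\neg\psi|\phi)\ge c/K$. The posterior probability of this event tends to zero, because $C$ is an $f$-consequence. Lemma 4.6 then gives $\mu_\varepsilon\{x(B)\le\tau-\eta\}\to0$. As $\eta$ was arbitrary, the claim follows. □

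We obtain the gap theorem.

**Theorem 4.8** *Let $KB$ have a free world, and let $f$ be Schur-concave. If every $f$-consequence of $KB$ is a logical consequence, then every $f$-consequence of $KB$ is a $z$-consequence.*

**Proof.** Let $C$ be an $f$-consequence that is not a $z$-consequence. If $\phi_C$ contains a free world, then $r(\phi_C)=0$, and so $C$ is not a logical consequence. Otherwise, Theorem 4.7(a) gives an $f$-consequence $(B|\top)[\gamma,1]$ with $\gamma>0$, which is not a logical consequence. □

### 4.3 Log-Concave Priors

For log-concave priors, the reverse inclusion holds as well. We use Prékopa's theorem [15]: a probability measure $\mu$ with a log-concave density satisfies

$$\mu(\theta E+(1-\theta)E')\ge\mu(E)^\theta\mu(E')^{1-\theta}$$

for all convex sets $E,E'$ and all $0<\theta<1$.

Call $f$ *convergent* on $KB$ iff the distribution of $x(B)$ under $\mu_\varepsilon$ converges weakly as $\varepsilon\to0$. By compactness, this can always be arranged by restricting $\varepsilon$ to a suitable sequence.

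**Theorem 4.9** *Let $KB$ have a free world. Let every $f_\varepsilon$ be symmetric and log-concave, and let $f$ be convergent on $KB$. If every $f$-consequence of $KB$ is a logical consequence, then the $f$-consequences of $KB$ are exactly its $z$-consequences.*

**Proof.** The prior is Schur-concave, so Theorem 4.8 gives one inclusion.

For the other, note that $(B|\top)[\tau,1]$ is not an $f$-consequence. So $\limsup\mu_\varepsilon\{x(B)\le\tau-2\eta\}>0$ for some $0<\eta<\tau/2$. The limit distribution then gives positive mass to $[0,\tau-2\eta]$, and therefore $\liminf\mu_\varepsilon\{x(B)<\tau-\eta\}>0$.

Let $C$ be a $z$-consequence with antecedent $\phi$, and choose $w\in\phi$ with $r(w)=r(\phi)=j$. By Lemma 4.6, there are $c,\pi>0$ such that the convex set $E=\{x\in M_\varepsilon:x_w\ge c\varepsilon^j\}$ has $\mu_\varepsilon(E)\ge\pi$ for all small $\varepsilon$. The posterior has a log-concave density, since $M_\varepsilon$ is convex. Prékopa's theorem with $E'=M_\varepsilon$ gives

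$$\mu_\varepsilon\{x_w<\theta c\varepsilon^j\}\le1-\pi^\theta\qquad(0<\theta<1).$$

By Lemma 3.1(b), $d_C(x)>\delta x(\phi)$ implies $x_w<K\varepsilon^{j+1}/\delta$. Taking $\theta=K\varepsilon/(c\delta)$ shows that the probability of this event tends to zero. □

### 4.4 Sharpness

The examples below use the following construction. Let $H$ be continuous, symmetric, and concave on $\Delta$. Suppose that, for small $\varepsilon$, it has a unique maximizer $x^\varepsilon$ on $M_\varepsilon$, and that $x^\varepsilon$ is strictly positive. Then $f_\varepsilon=\exp(n_\varepsilon H)$ is symmetric and log-concave. For large enough $n_\varepsilon$, all conditional probabilities are within $\varepsilon$ of those of $x^\varepsilon$ with posterior probability at least $1-\varepsilon$. So $(\psi|\phi)[l,u]$ is an $f$-consequence iff the distance from $x^\varepsilon(\psi|\phi)$ to $[l,u]$ tends to zero.

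The entropy always meets these requirements, since it is strictly concave and $M_\varepsilon$ contains a strictly positive point. We call the result the *maximum entropy prior*. It attains the constant in Theorem 4.7(b).

**Example 4.10** In Example 2.1, we have $B=\mathsf{bird}$ and $F=4$. By Theorem 4.7(b), every Schur-concave prior that concludes $(\mathsf{legs}|\mathsf{penguin})[1,1]$ also concludes $(\mathsf{bird}|\top)[1/5,1]$.

Now consider maximum entropy. Replace $x(\cdot|\mathsf{bird})$ by the product of its marginals on $\mathsf{legs}$ and on $(\mathsf{fly},\mathsf{penguin})$. This preserves membership in $M_\varepsilon$ and does not decrease the entropy. So $x^\varepsilon$ has this product form, and

$$x^\varepsilon(\mathsf{legs}|\mathsf{penguin})=x^\varepsilon(\mathsf{legs}|\mathsf{bird})\ge1-\varepsilon .$$

The sets $M_\varepsilon$ decrease to the set of models of $P$, so $x^\varepsilon$ tends to the model of maximum entropy. The models are the distributions on five worlds: the four free worlds, and the flying bird with legs that is not a penguin. Hence $x^\varepsilon(\mathsf{bird})\to1/5$, and the bound cannot be improved. □

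The last three examples show that the free world, Schur-concavity, and log-concavity are each needed.

**Example 4.11** Let $W=\{a,b,b'\}$ and $P=\{(a|\top)[1,1]\}$, so that no world is free. Maximum entropy gives $x^\varepsilon=(1-\varepsilon,\varepsilon/2,\varepsilon/2)$ for small $\varepsilon$. These points tend to the only model $e_a$, so all conclusions are logical consequences. But the conclusion $(b\,|\,b\vee b')[1/2,1/2]$ is not a $z$-consequence. □

**Example 4.12** Let $W=\{v,a\}\cup E$, where $E$ is a copy of the four worlds of Example 4.3, and let

$$P=\{(a\,|\,a\vee E)[1,1],\ (\mathsf{red}|E)[1/4,1/4],\ (\mathsf{big}|E)[1/4,1/4]\}.$$

The world $v$ is free. Under the Jeffreys prior, $x(B)$, $x(E|B)$, and $x(\cdot|E)$ are independent, and the last has the Jeffreys distribution on $E$. By Example 4.3, the prior concludes $(\mathsf{red}\Leftrightarrow\mathsf{big}\,|\,E)[1,1]$, which is not a $z$-consequence.

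Conditioning on $M_\varepsilon$ leaves the distribution of $x(B)$ unchanged. So the posteriors converge to a measure whose support is the whole segment from $e_v$ to $e_a$, which is the set of all models of $P$. Hence every conclusion is a logical consequence. Thus Theorem 4.8 does not hold for arbitrary priors. □

**Example 4.13** Let $W=\{v,a,b\}$ and $P=\{(a\,|\,a\vee b)[1,1]\}$. For $H(x)=\min_wx_w$ and small $\varepsilon$, the maximizer has $x_v=x_b=\varepsilon/(1+\varepsilon)$. The associated prior therefore misses the $z$-consequence $(v\,|\,v\vee b)[1,1]$.

Normalize this prior and the uniform prior to have mass one on $M_\varepsilon$, and add them. The sum is Schur-concave and convergent, and its consequences are those common to both summands. They form a proper subset of the $z$-consequences. Thus Schur-concavity does not suffice in Theorem 4.9. □

## 5 Summary and Outlook

Probabilistic $z$-entailment is what a Bayesian with a uniform prior concludes from slightly widened bounds. A Dirichlet prior gives the same logic on all knowledge bases exactly under the condition of Theorem 4.2. For knowledge bases with a free world, $z$-entailment is also the strongest logic within model-theoretic entailment that a Schur-concave prior can produce. For such priors, inheritance beyond $z$-entailment forces a lower bound on a base rate that the knowledge base does not imply.

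We have not described the logics that Dirichlet priors produce when the condition of Theorem 4.2 fails. We have also used a single tolerance throughout. It would be interesting to extend the threshold and the gap theorem to tolerances that vanish at different rates, as studied for classical defaults in [4, 6].
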